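# A Direct Proof That Closed-Loop Min–Max MPC of Polytopic Systems With Convex Costs and Constraints Is a Convex Program

Claude

*Autonomous unpublished manuscript*

***Abstract*—Diehl showed that finite-horizon closed-loop min–max model predictive control (MPC) of a polytopic linear system with convex costs and constraints is equivalent, for each initial state, to a convex program on a scenario tree. This note proves that theorem without dynamic programming. Any feasible point of the tree program is turned into a state feedback policy by one rule: write the current state as the cheapest convex combination of the nodes of the current stage, and combine their controls with the same weights. Jensen's inequality and a telescoping sum then bound the worst-case cost. The equivalence needs neither closed constraint sets nor the existence of optimal solutions.**

***Index Terms*—Convex programming, min–max control, model predictive control (MPC), scenario trees, state feedback.**

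## I. Introduction

Model predictive control (MPC) computes each input by optimizing over a finite horizon. If the model is uncertain, one may minimize the worst-case cost, as proposed by Witsenhausen [1]. In the closed-loop version of this problem, discussed by Lee and Yu [2], the unknowns are feedback laws and the uncertainty has infinitely many realizations. It is therefore useful to know when a finite problem gives exactly the same answer.

Scokaert and Mayne [3] and Kerrigan and Maciejowski [4] treat additive disturbances by enumerating their extreme realizations, and Muñoz de la Peña *et al.* [5] give an algorithm for quadratic costs. Diehl [6, Theorem 4.2] proves that a convex scenario tree program is exact for all polytopic systems with convex costs and constraints. His proof replaces the optimization over policies by the robust Bellman recursion. It then shows by induction that the cost-to-go functions are convex, restricts each maximization to the vertices, and unfolds the recursion into a tree.

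In this note, we prove the same theorem by converting feasible points of either problem directly into feasible points of the other. The tools are known. Convex interpolation of vertex controls goes back at least to Gutman and Cwikel [7]. It is applied to scenarios in [3] and is standard in adjustable robust optimization [8, Ch. 14]. Convex envelopes of finitely many cost values serve as upper bounds in robust dual dynamic programming [9]. Closest to our construction is the safe policy of Rosolia, Zhang, and Borrelli [10, (20), (24)], whose weights minimize an interpolated cost. They consider additive disturbances, and their descent inequality [10, Proposition 2] concerns the nominal system.

Our contribution is to observe that this rule, applied stage by stage to the slack variables already present in the tree program, bounds the *worst-case* cost with no loss. This one observation replaces all four steps of the proof in [6].

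## II. Robust MPC With Convex Costs

We use the setting of [6]. The system is $\xi_{k+1}=f_k(\xi_k,u)$, with state in $\mathbb R^{n_x}$ and control $u\in\mathbb R^{n_u}$. At each step, $f_k$ is an arbitrary element of

$$\mathsf F=\operatorname{conv}\{f^1,\dots,f^{n_f}\},\qquad f^\nu(x,u)=A_\nu x+B_\nu u+c_\nu. \tag{1}$$

The constraint sets $\mathsf L\subset\mathbb R^{n_x}\times\mathbb R^{n_u}$ and $\mathsf X_N\subset\mathbb R^{n_x}$ are convex, as are the stage cost $L:\mathsf L\to\mathbb R$ and the terminal cost $V_N:\mathsf X_N\to\mathbb R$. The horizon is $N\ge1$.

A *policy* $\pi=(\pi_0,\dots,\pi_{N-1})$ consists of maps $\pi_k:\mathbb R^{n_x}\to\mathbb R^{n_u}$, each depending on the current state only. A policy, an initial state $x_0$, and a realization $\phi=(f_0,\dots,f_{N-1})\in\mathsf F^N$ determine the trajectory

$$\xi_0=x_0,\qquad \xi_{k+1}=f_k(\xi_k,\pi_k(\xi_k)).$$

The policy is *admissible* at $x_0$ if, for every $\phi$, we have $(\xi_k,\pi_k(\xi_k))\in\mathsf L$ for all $k<N$ and $\xi_N\in\mathsf X_N$. Its worst-case cost is then

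$$J(\pi,x_0)=\sup_{\phi\in\mathsf F^N}\left[\sum_{k=0}^{N-1}L(\xi_k,\pi_k(\xi_k))+V_N(\xi_N)\right]. \tag{2}$$

The closed-loop min–max MPC problem is

$$\text{minimize } J(\pi,x_0)\ \text{ over all policies admissible at } x_0. \tag{3}$$

Optimal values are understood as infima, with value $+\infty$ for an infeasible problem.

## III. The Scenario Tree Program

The nodes of stage $k$ are the words of length $k$ in the letters $1,\dots,n_f$. They form the set $\mathcal V_k$. The root is the empty word, written $0$, and the children of $j$ are the words $j\nu$. Let $\mathcal P=\mathcal V_0\cup\dots\cup\mathcal V_{N-1}$.

The variables are a state $x_j$ at each node other than the root, and a control $u_j$ and a scalar $v_j$ at each $j\in\mathcal P$. With the abbreviation

$$w_j=\begin{cases}L(x_j,u_j)+v_j,& j\in\mathcal P,\\ V_N(x_j),& j\in\mathcal V_N,\end{cases} \tag{4}$$

the program [6, (6)] for a given $x_0$ is

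$$\begin{aligned}
\text{minimize}\quad & w_0 &&&&\text{(5a)}\\
\text{subject to}\quad &(x_j,u_j)\in\mathsf L && \forall j\in\mathcal P &&\text{(5b)}\\
& x_{j\nu}=f^\nu(x_j,u_j) && \forall j\in\mathcal P,\ \forall\nu &&\text{(5c)}\\
& w_{j\nu}\le v_j && \forall j\in\mathcal P,\ \forall\nu &&\text{(5d)}\\
& x_j\in\mathsf X_N && \forall j\in\mathcal V_N. &&\text{(5e)}
\end{aligned}$$

Each $w_j$ is a convex function of the variables and (5c) is affine. Hence (5) is a finite-dimensional convex program.

## IV. Equivalence of the Two Problems

Fix any feasible point of (5), so that the $w_j$ are real numbers. For $k=0,\dots,N$ and $x$ in the polytope $\mathsf H_k=\operatorname{conv}\{x_j:j\in\mathcal V_k\}$, let

$$W_k(x)=\min\Big\{\sum_{j\in\mathcal V_k}\lambda_jw_j\ :\ \lambda\ge0,\ \sum_{j\in\mathcal V_k}\lambda_j=1,\ \sum_{j\in\mathcal V_k}\lambda_jx_j=x\Big\}. \tag{6}$$

The minimum exists because the objective is linear and the set of weights is nonempty and compact. For $k<N$, choose a minimizer $\lambda$ for each $x\in\mathsf H_k$ and set

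$$\pi_k(x)=\sum_{j\in\mathcal V_k}\lambda_ju_j. \tag{7}$$

Outside $\mathsf H_k$, set $\pi_k=0$.

Let $k<N$, let $x\in\mathsf H_k$ with its chosen weights $\lambda$, and put $u=\pi_k(x)$. Then $(x,u)=\sum_j\lambda_j(x_j,u_j)$ lies in $\mathsf L$ by (5b). Write any $f\in\mathsf F$ as a convex combination $\sum_\nu\theta_\nu f^\nu$. Since each $f^\nu$ is affine, (5c) gives

$$f(x,u)=\sum_{j,\nu}\lambda_j\theta_\nu\,x_{j\nu}\in\mathsf H_{k+1}. \tag{8}$$

The products $\lambda_j\theta_\nu$ are thus feasible weights for $f(x,u)$ in (6) at stage $k+1$. By (5d), their cost is at most $\sum_j\lambda_jv_j$. Adding Jensen's inequality for $L$, we get

$$L(x,u)+W_{k+1}(f(x,u))\le\sum_j\lambda_j\big(L(x_j,u_j)+v_j\big)=W_k(x). \tag{9}$$

At the root, $\mathsf H_0=\{x_0\}$, $\pi_0(x_0)=u_0$, and $W_0(x_0)=w_0$. At the leaves, convexity and (5e) give $\mathsf H_N\subset\mathsf X_N$ and $V_N\le W_N$ on $\mathsf H_N$. By (8), every trajectory from $x_0$ satisfies $\xi_k\in\mathsf H_k$ for all $k$, so $\pi$ is admissible. Summing (9) along the trajectory bounds its cost by $w_0$. We have proved the following.

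*Lemma 4.1 (From a Tree to a Policy):* Under the assumptions of Section II, for every feasible point of (5), the policy (7) is admissible at $x_0$ and satisfies $\pi_0(x_0)=u_0$ and $J(\pi,x_0)\le w_0$.

Conversely, let $\pi$ be admissible at $x_0$. For $j\in\mathcal V_k$ with $k<N$, set

$$u_j=\pi_k(x_j),\qquad x_{j\nu}=f^\nu(x_j,u_j),\qquad v_j=\max_\nu w_{j\nu}, \tag{10}$$

computing first the states and controls from the root, and then the $v_j$ from the leaves. Constraints (5c) and (5d) hold by definition. Constraints (5b) and (5e) hold because every path from the root to a leaf is a trajectory of $\pi$. Along a path that always passes to a maximizing child, $w_j=L(x_j,u_j)+w_{j\nu}$. Hence $w_0$ is the cost of that trajectory, and $w_0\le J(\pi,x_0)$.

Both conversions preserve the first control, and neither increases the cost. This proves the theorem of [6].

*Theorem 4.2 (Exactness of the Scenario Tree Program):* Consider a polytopic system (1) with convex sets $\mathsf L,\mathsf X_N$ and convex costs $L,V_N$. For every $x_0$, the min–max MPC problem (3) is equivalent to the convex program (5), in the following sense.

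1. One is feasible if and only if the other is, and their optimal values are equal.
2. The conversions (7) and (10) take optimal solutions to optimal solutions. In particular, one problem has an optimal solution if and only if the other does, and they have the same optimal first controls.

For an optimal policy, the point (10) must have $w_0=J(\pi,x_0)$. The supremum in (2) is then a maximum, attained at a sequence of vertices of $\mathsf F$.

The quadratic case of [6] follows by substitution. Let $\mathsf L$ and $\mathsf X_N$ be polyhedra, and let $L(x,u)=x^TQx+u^TRu$ and $V_N(x)=x^TQ_Nx$ with positive semidefinite $Q,R,Q_N$. Then (5a) and (5d) are convex quadratic and the other constraints are linear. Thus (5) is a convex quadratically constrained quadratic program.

## V. Relation to Dynamic Programming and to Scenario Interpolation

Nothing in this section is needed for Theorem 4.2. We compare the proof with the two established approaches, using the scalar system $\xi_{k+1}=a_k\xi_k$ with $a_k\in[0,1]$. Its vertices are $f^1(x,u)=x$ and $f^2(x,u)=0$. Take $x_0=1$, $V_N=0$, and no constraints.

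The dynamic programming proof rests on the principle of optimality for (3), which [6] takes from the literature. It must also carry convexity of the optimal cost-to-go functions and their domains through the recursion. Section IV uses neither fact. Although (9) is an inequality of Bellman type, each $W_k$ is read off from one stage of one feasible point, with no recursion, and its convexity is never used.

The Bellman recursion also needs extra care when its minima are not attained. For $N=2$ and $L(x,u)=\max\{x,e^u\}$, the zero policy is optimal, with cost $2$. Yet the last Bellman step at the reachable state $0$ minimizes $e^u$ and has no solution. Section IV covers this case without modification.

Scenario interpolation uses the identity (8), but carries the products $\lambda_j\theta_\nu$ forward as the next weights. The resulting control depends on past realizations, so it is in general not a policy for (3). A further argument is needed to remove this memory.

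For example, let $N=3$ and $L(x,u)=x^2+u^2$, so that the optimal value is $3$. An optimal point of (5) has $u_{22}=\sqrt2$, all other controls zero, and $v_j=\max_\nu w_{j\nu}$. The nodes $12$ and $22$ have the same state $0$ but different controls, so no state feedback reproduces this tree. Nor may the conflict be resolved arbitrarily, since the choice $\pi_2(0)=\sqrt2$ costs $4$ on the paths through node $12$. The minimization in (6) selects $\pi_2(0)=0$. In general, it removes the memory within the same inequality (9) that handles the nonvertex realizations.

Finally, the equivalence above, like that in [6], is stated for a fixed $x_0$. One may also ask for a single policy that is optimal at all initial states. Suppose that (5) has a minimizer whenever it is feasible, for every initial state $x$ and every horizon $m=1,\dots,N$, with the same terminal data. Let $T_m(x)$ be its optimal value, and let $\kappa_m(x)$ be an optimal first control, or $0$ if the program is infeasible. Put $T_0=V_N$ on $\mathsf X_N$ and $T_0=+\infty$ elsewhere.

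If $T_m(x)<\infty$, Theorem 4.2 gives an admissible policy with first control $\kappa_m(x)$ and cost $T_m(x)$. For each $f\in\mathsf F$, its remaining stages are admissible at $f(x,\kappa_m(x))$ and cost at most $T_m(x)-L(x,\kappa_m(x))$. By the theorem again, or directly if $m=1$,

$$L(x,\kappa_m(x))+T_{m-1}\big(f(x,\kappa_m(x))\big)\le T_m(x). \tag{11}$$

If $T_N(x_0)<\infty$, then (11) keeps $T_{N-k}(\xi_k)$ finite along every trajectory of $(\kappa_N,\dots,\kappa_1)$, so this policy is admissible. Summing (11) bounds its cost by $T_N(x_0)$, which gives the following.

*Corollary 5.1 (One Policy for All Initial States):* In the setting of Theorem 4.2, suppose that every feasible tree program of horizon at most $N$ has a minimizer. Then the policy $(\kappa_N,\dots,\kappa_1)$ solves (3) at every feasible initial state.

## VI. Conclusion

We have given a self-contained proof of Diehl's theorem that closed-loop min–max MPC of polytopic systems with convex costs and constraints is equivalent, for each initial state, to a convex scenario tree program. A policy yields a tree by simulation at the vertices, and a tree yields a policy by cheapest convex interpolation. Beyond the definition of convexity, the proof uses only that a linear function attains its minimum on a nonempty compact set.
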